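# Bandit Allocation Is Chaotic with Three Arms and Stable with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Rudin showed that a greedy index rule learns proportionally fair allocations from bandit feedback. They asked whether a Wiener process can describe bandit decisions made at high frequency. We find an obstruction that appears exactly at three arms. Our results cover a class of index rules that includes their Fairly-Greedy algorithm, as well as UCB and a MOSS-type rule on arms with close means.

With $K\ge3$ arms and continuous rewards, redrawing a *single* reward changes a constant fraction of the $T$ decisions in expectation. It moves the final allocation by the same order as redrawing *all* subsequent rewards. Hence the fluctuations of the allocation are not a function of the Wiener limit of the rewards. With $K=2$, redrawing $o(T)$ rewards changes only $o(T)$ decisions. Finally, in a Gaussian Bayesian model, every asymptotically optimal policy is noise sensitive when $K\ge3$, while the optimal policy is stable when $K=2$.

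## 1 Introduction

When a resource is handed out one unit at a time, and each recipient's response guides the next decision, the final allocation depends on many noisy observations. In this paper we ask *how strongly it depends on any one of them*. We use the model of Wang and Rudin. There are $K$ individuals (arms) and $T$ units, and $Y_{t,i}$ is the response that individual $i$ would give to the unit available in round $t$. The agent sees only the response of the individual it serves.

The question arises in several ways.

1) Auditing. One recorded response turns out to be wrong. Would the shares have been materially different had it been right?

2) Simulation. An algorithm is run twice on almost the same simulated responses. Should the two runs agree?

3) Continuous-time models. In their closing discussion, Wang and Rudin suggest that a Wiener process cannot fully capture bandit decisions, which are vertices of a simplex. One response is invisible in the Wiener limit of the responses. An allocation determined by that limit must therefore be insensitive to it.

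The answers depend on the number of arms.

- **Three or more arms are chaotic (Theorem 1).** Redraw one reward and keep all other $Y_{t,i}$ fixed. In expectation, $\Omega(T)$ decisions change. With probability bounded below, the final allocation moves by order $\sqrt T$ for Fairly-Greedy. On arms with close means, it moves by order $T/\sqrt{\log T}$ for UCB and by order $T$ for a MOSS-type rule. No perturbation of the remaining rewards has an effect of larger order.
- **Two arms are stable (Theorem 2).** For the same rules, redrawing a prescribed set of $o(T)$ rewards changes $o(T)$ decisions.
- **Optimality forces sensitivity (Theorem 3).** In a Gaussian Bayesian model with $K\ge3$, take any policy within $o(\sqrt T)$ of the optimal welfare. An arbitrarily slight perturbation of the rewards moves its allocation path by order $T$, with probability bounded below.

The third arm enters the proof twice. First, two runs that almost always agree must often face near-ties simultaneously. Second, after a disagreement, the runs can stay together through many near-ties only if *two* independent rewards both fall in short intervals. This is too rare to keep them together.

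### Related Works

Diffusion limits of bandit algorithms were studied by Kalvit and Zeevi (2021), Fan and Glynn (2021), and Kuang and Wager (2024). Another line of work asks whether pull counts concentrate (Praharaj and Khamaru, 2025; Chen and Lu, 2026; Wang, Ye and Zhong, 2026). These results concern the law of one run, and the instability they describe already occurs with two arms. Wang, Ye and Zhong remark that one perturbation may alter all later decisions, and avoid the issue through an offline representation. We study the joint law of two runs. Our lower bound also holds for rules whose counts concentrate.

The closest works come from probability theory. Continuous-time index policies (Mandelbaum, 1987) are linked to Walsh diffusions on a star with $K$ rays (Bayraktar, Zhang and Zhang, 2022). Tsirelson (1997) proved that a Brownian filtration carries no Walsh Brownian motion with three rays; see also Barlow et al. (1998), and Schramm and Tsirelson (1999) for a discrete counterpart. Hajri and Raimond (2016) deduced that the equation with one noise per ray has a strong solution for two rays and none for three or more. The basic two-ray case is due to Prokaj (2013).

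Thus the threshold between two and three rays is known for that equation. Our Lemma 2 is a finite-time version of Tsirelson's argument, and the use of hypercontractivity in Theorem 3 is also his idea. That method perturbs all of the noise and gives nothing for a single reward. Indeed, the equation admits a *coalescing* flow (Hajri and Raimond, 2016), which might suggest that a microscopic error is forgotten. We prove that it is amplified. The main new tool is Lemma 4, which also applies to Fairly-Greedy, whose ties have no diffusive scale.

## 2 Background and Setting

In round $t$ the agent plays arm $j_t\in[K]$ and observes $Y_{t,j_t}$, where $Y_{t,i}=\mu_i+\xi_{t,i}$. We call $(Y_{t,i})$ the *table*. Let $n_{t,i}$ and $S_{t,i}$ be the number of pulls and the total reward of arm $i$ after $t$ rounds. Put $M_{t,i}=S_{t,i}-\mu_in_{t,i}$.

Fix $K\ge2$ and $L\ge2$. Everything else may depend on $T$, which is taken large. Unless indicated otherwise, the positive constants $c,C$ depend only on $K$ and $L$. The first assumption below is always in force, and the second only where stated.

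**Assumption 1.** The $\xi_{t,i}$ are independent and centered, with laws depending only on $i$. They satisfy $\mathbb E\xi_{t,i}^2\ge1/L$ and $\mathbb E|\xi_{t,i}|^5\le L$.

**Assumption 2.** We have $|\xi_{t,i}|\le1$, and $\xi_{t,i}$ has a density that is at most $L$ everywhere and at least $1/L$ on $[-1/L,0]$.

For example, rewards that are uniform on fixed subintervals of $(0,1]$ satisfy both assumptions.

We write $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and $\bar x=K^{-1}\sum_i x_i$, and put $\Pi x=x-\bar x\mathbf 1$. The forward difference of $f$ is $\Delta f(n)=f(n+1)-f(n)$.

From any given time on, a single run has the same law as a run in which each arm draws its noises from its own i.i.d. *stack* (Lattimore and Szepesvári, 2020, Section 4.6).

### Perturbation Problem Setting

Fix a time $s$ and condition on the first $s$ rounds.

**Definition 1.** A *perturbation* is a second table $\mu_i+\xi'_{t,i}$, $t>s$, with the same law as the first. The pairs $(\xi_{t,i},\xi'_{t,i})$ are independent over $(t,i)$, and each has nonnegative covariance. Its *size* is
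$$\epsilon=\frac1T\sum_{s<t\le T}\sum_i\mathbb E(\xi_{t,i}-\xi'_{t,i})^2 .$$
The *one-reward perturbation* redraws the reward observed in round $s+1$ independently and changes nothing else. Its size is at most $C/T$.

We run the same policy on both tables and mark the second run with primes. Let $\mathcal F_t$ be the joint history. Round $t$ is a *disagreement* if $j_t\ne j'_t$, and an *agreement* otherwise. Let $A_t$ be the number of disagreements up to time $t$.

## 3 Algorithms

An *index rule* is given by functions $a>0$ and $b$. The index of arm $i$ is
$$X_{t,i}=a(n_{t,i})S_{t,i}+b(n_{t,i})=a(n_{t,i})M_{t,i}+g_i(n_{t,i}),\tag{1}$$
where $g_i(n)=a(n)n\mu_i+b(n)$.

**Algorithm 1** Index rule

> If the index is undefined at count zero, play each arm once. In every later round $t$, play the *leader* $j_t=\arg\max_iX_{t-1,i}$. Equal indices are resolved in favor of the smallest label.

The following definition covers rules under which a pull lowers the index by about $\kappa$ on average.

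**Definition 2.** Let $T^{-1/2}\le\kappa\le1$. The state at a time $s\le T-T/L$ is *regular with stiffness $\kappa$* if the following hold.

1. For $\min_in_{s,i}\le n\le T$,
$$1/L\le a(n)\le L,\qquad|\Delta a(n)|\le L/T,\qquad-L\kappa\le\Delta g_i(n)\le L/\sqrt T-\kappa/L .$$
On this range, $\Delta a$ and $\Delta g_i$ have total variation at most $L/T$ and $L\kappa$, respectively.
2. Both $\|M_s\|_\infty$ and $\operatorname{osc}X_s$ are at most $L\sqrt T$. The $K-1$ smallest indices lie within $L$ of each other.

When counts beyond this range are needed, we extend $a$ by a constant and $g_i$ linearly.

Here are four examples, with $\hat\mu=S/n$. The second is the greedy rule for the objective $\sum_i\mu_i(n_i+\sqrt T\log n_i)$. The last two are fixed-horizon variants of the rules of Auer et al. (2002) and Audibert and Bubeck (2009).

| Rule | Index | $\kappa$ | $\sqrt T/\kappa$ |
|---|---|---|---|
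| Fairly-Greedy | $T^2\hat\mu\log(1+1/n)$ | $1$ | $\sqrt T$ |
| Weakly fair greedy | $T\hat\mu\,(1+\sqrt T\log(1+1/n))$ | $T^{-1/2}$ | $T$ |
| UCB | $T(\hat\mu+\sqrt{2\log T/n})$ | $\sqrt{\log T/T}$ | $T/\sqrt{\log T}$ |
| MOSS-type | $T(\hat\mu+\sqrt{2\log(eT/n)/n})$ | $T^{-1/2}$ | $T$ |

**Proposition 1.** *Let the rewards lie in $[c_0,1]$, with $c_0>0$ fixed. For the last three rules, assume that $\operatorname{osc}\mu=O(\kappa)$. For each $\delta>0$ there is an $L$ such that, for large $T$, the state at $s=\lfloor T/2\rfloor$ is regular with probability at least $1-\delta$.*

*Proof.* Condition 1 follows by differentiation once all counts are of order $T$. We use stacks and the following fact.

(∗) For each $\rho>0$ there is a $\rho'>0$ such that, with probability at least $1-\delta/3$, every index value at a count at most $\rho'T$ exceeds every index value at a count in $[\rho T,T]$.

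For Fairly-Greedy this holds surely. Write the other indices as $T(\hat\mu+\text{bonus})$, and apply Hoeffding's maximal inequality on dyadic blocks. With probability tending to one as $T\to\infty$ and then $\rho'\to0$, we have $\hat\mu\ge\mu_i-\text{bonus}/2$ at all counts up to $\rho'T$. The index there is at least $T(\mu_i+c\kappa/\sqrt{\rho'})$. On $[\rho T,T]$ it is at most $T(\mu_i+O_P(\kappa))$. This proves (∗).

By time $s$, some arm has been chosen at a count of at least $T/(4K)$. By (∗), all counts at time $s$ therefore exceed some $\rho'T$.

Let $m=\min_{K\le t\le s}\max_iX_{t,i}$. Since only the leader moves, at most one index exceeds $m$ at time $s$. Each index was at least $m$ just before its last pull, which changed it by $O(1)$. So the non-leaders are within $O(1)$ of $m$.

If the leader exceeds $m$, its index equalled $m$ at an earlier count. That count is of order $T$, by (∗) applied to $\rho'/2$. Since $g_i$ decreases, the leader exceeds $m$ by $O(\max_t\|M_t\|)$. Doob's inequality bounds this by $O_P(\sqrt T)$. ∎

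## 4 Analysis

We first collect some basic estimates. Under any policy, (1) gives
$$X_t-X_{t-1}=\chi_te_{j},\qquad\chi_t=a(n+1)\xi_{t,j}+\beta_t,\qquad\beta_t=\Delta a(n)M_{t-1,j}+\Delta g_j(n),$$
where $j=j_t$ and $n=n_{t-1,j}$. We call $\chi_t$ the *step* and $\beta_t$ the *drift*.

Put $M^*=\sqrt T+\max_{s\le t\le T}(\|M_t\|+\|M'_t\|)$. From a regular state, $\mathbb E(M^*)^5\le CT^{5/2}$ and
$$|\beta_t|\le L\kappa+LM^*/T,\qquad\beta_t\le-\kappa/L+2LM^*/T.\tag{2}$$
By Cauchy–Schwarz, any random set of $Q$ rounds satisfies
$$\mathbb E[QM^*]/T\le C\sqrt{\mathbb EQ},\qquad\mathbb E\sum_{\text{these rounds}}|\beta_t|\le C\big(\kappa\,\mathbb EQ+\sqrt{\mathbb EQ}\big).\tag{3}$$
Suppose that the counts of the two runs differ by at most $x$. A given run plays arm $j$ at most once at each count. So for any function $f$,
$$\sum_{t:\,j_t=j}|f(n_{t-1,j})-f(n'_{t-1,j})|\le2x\operatorname{TV}(f).\tag{4}$$

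For an index rule, let $m_s$ be the second largest index at time $s$. Define the *level* $m_t=\min(m_{t-1},\max_iX_{t,i})$ and the *lead* $h_t=\max_iX_{t,i}-m_t$. With $B_0=\max(L,\max_t|\chi_t|)$, induction gives
$$h_t=(h_{t-1}+\chi_t)_+,\qquad\text{all non-leaders lie in }[m_t-B_0,m_t].\tag{5}$$
We have $\mathbb EB_0\le CT^{1/5}$, and $B_0\le C$ under Assumption 2.

The next proposition bounds the effect of an arbitrary perturbation.

**Proposition 2.** *For an index rule from a regular state and any perturbation,*
$$\mathbb E\max_t\operatorname{osc}X_t\le C\sqrt T,\qquad\mathbb E\max_t\|n_t-n'_t\|\le C\sqrt T/\kappa .$$
*If $\kappa\sqrt T\to\infty$, there is a deterministic diagonal matrix $\bar a$, with diagonal entries in $[1/L,L]$, such that*
$$c\|\Pi\bar a(M_T-M'_T)\|-o_P(\sqrt T)\le\kappa\|n_T-n'_T\|\le C\|M_T-M'_T\|+o_P(\sqrt T).\tag{6}$$

*Proof.* By (5), $h_t$ is the maximum of $h_s+\sum_{s<v\le t}\chi_v$ and the sums $\sum_{u<v\le t}\chi_v$, $s\le u\le t$. The first bound follows from (2) and Doob's inequality.

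The second bound is trivial if $\kappa\sqrt T\le2L^2$. Otherwise $\Delta g_i\le-\kappa/(2L)$. Write $g(n)=(g_i(n_i))_i$. Since the coordinates of $n_t-n'_t$ sum to zero,
$$c\kappa\|n_t-n'_t\|\le\|\Pi(g(n_t)-g(n'_t))\|\le C\kappa\|n_t-n'_t\|.\tag{7}$$
By (1), the middle term is at most $C(\operatorname{osc}X_t+\operatorname{osc}X'_t+M^*)$. This gives the second bound.

Now let $\kappa\sqrt T\to\infty$ and fix $\delta>0$. In the formula for $h_T$, all terms covering more than $\delta T$ rounds are negative with probability tending to one, by (2). The remaining terms are at most $O_P(\sqrt{\delta T})$. Thus $\operatorname{osc}X_T=o_P(\sqrt T)$, and likewise for $X'_T$.

The second bound, applied to independent tables, shows that $n_T$ and $n'_T$ are within $o_P(T)$ of a deterministic vector $\bar n$. Take $\bar a=\operatorname{diag}(a(\bar n_i))$. Then (1) gives
$$\Pi\bar a(M_T-M'_T)+\Pi(g(n_T)-g(n'_T))=o_P(\sqrt T),$$
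and (6) follows from (7). ∎

We also need to count near-ties. For $R\ge1$, let $\Phi_R(x)=(R^2+\|x\|^2)^{1/2}$. Its derivatives of order $p$ are $O(\Phi_R^{1-p})$. On the segment from $x$ to $x+\eta$, we have $\Phi_R\ge\Phi_R(x)/(1+\|\eta\|)$. Together with the fifth moment assumption, this bounds the Taylor remainders below.

**Lemma 1.** *Let $V_t$ be an adapted process in dimension at most $K$, with increments $\eta_t+\rho_t$. Suppose that $\eta_t$ has conditional mean zero, conditional second moment at least $c$, and conditional fifth absolute moment at most $C$. For $R\ge1$ and a stopping time $\tau\le N$,*
$$\mathbb E\#\{0\le t<\tau:\|V_t\|\le R\}\le CR\Big(\sqrt N+\mathbb E\sum_{t\le\tau}\|\rho_t\|\Big).$$
*In particular, under any policy from a regular state,*
$$\mathbb E\#\{s\le t<s+N:\operatorname{osc}X_t\le R\}\le CR(\sqrt N+\kappa N).\tag{8}$$

*Proof.* We may assume that $R$ exceeds a large constant. By convexity, adding $\eta_t$ never lowers the conditional mean of $\Phi_R$. We have $\nabla^2\Phi_R\succeq R^2\Phi_R^{-3}I$. So when $\|V_{t-1}\|\le R$, the conditional mean rises by at least $c/R-C/R^2\ge c'/R$.

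Since $\Phi_R$ is 1-Lipschitz, these gains have total expectation at most $\mathbb E\|V_\tau-V_0\|+\mathbb E\sum\|\rho_t\|$. This proves the first claim. For (8), take $V=\Pi X$ and use (2). ∎

### 4.1 Analysis for Three or More Arms

Let $K\ge3$. Fix a scale $B\ge1$ and put $\Phi(x)=\Phi_B(\Pi x)$. We need a smooth version of the level. Choose a smooth $f\ge0$ with $f(u)=0$ for $u\le0$ and $f(u)=u$ for $u\ge1/(2K)$. Define
$$\Psi(x)=\Phi(x)\sum_kf\Big(\frac{(\Pi x)_k}{\Phi(x)}\Big),\qquad\Gamma(x)=\bar x-\frac{\Psi(x)}{K-1}.$$
As a function of $(B,\Pi x)$, $\Psi$ is homogeneous of degree one and smooth away from the origin. Hence $\|\nabla\Gamma\|\le C$ and $\|\nabla^2\Gamma\|\le C/\Phi$. Since $\max_k(\Pi x)_k\ge\|\Pi x\|/K$, we also have two further properties.

(Γ1) $\Psi(x)\ge(\|\Pi x\|-B)/K$.

(Γ2) If $\|\Pi x\|\ge B$ and $j$ is the only positive coordinate of $\Pi x$, then $\Gamma(x)$ is the average of the $x_k$ with $k\ne j$.

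Call round $t$ *orderly* for a run if $X_{t-1}=z\mathbf 1+re_{j_t}+v$ for some $z\in\mathbb R$, $r\ge0$ and $\|v\|_\infty\le B$. Call it a *tie* if $\operatorname{osc}X_{t-1}\le20KB$. A *joint tie* is a tie in both runs.

Fix $N\le T$. Let $U$ count the rounds in $(s,N]$ that are joint ties or are not orderly in some run. With $D=X-X'$ and sums over $(s,N]$, put
$$G=\sum_{t:\,j_t\ne j'_t}\frac1{\Phi(D_{t-1})},\qquad\mathcal J=\mathbb E\sum_t|\chi_t|\mathbb I_{[|\chi_t|>B]},\qquad\mathcal E=\sqrt{\mathbb EA_N+\epsilon T}+\kappa\,\mathbb EA_N .$$

The next lemma says that any fall in the level must be paid for by disagreements or joint ties.

**Lemma 2.** *Consider any policy, not necessarily an index rule, from a regular state. If $B$ exceeds a sufficiently large constant, then*
$$\mathbb EG\le C\mathcal E,\qquad\mathbb E[\Gamma(X_s)-\Gamma(X_N)]\le C\big(\mathcal E+B+(\kappa+1/B)\,\mathbb EU+\mathcal J\big).$$
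*The constants do not depend on $B$.*

*Proof.* Write $D_t-D_{t-1}=\eta_t+\rho_t$, where $\rho_t=\beta_te_{j_t}-\beta'_te_{j'_t}$. The counts differ by at most $A_N$. By (2) and (4),
$$\sum_t\|\rho_t\|\le CA_N(\kappa+M^*/T)+C\max_{t\le N}\|M_t-M'_t\| .$$
The martingale $M-M'$ has second moment at most $C\mathbb EA_N+\epsilon T$. So (3) and Doob's inequality give $\mathbb E\sum\|\rho_t\|\le C\mathcal E$.

In an agreement, the two coefficients $a$ differ by at most $LA_{t-1}/T$. Hence $\mathbb E\sum\|\eta_t\|^2\le C(\mathbb EA_N+\epsilon T)$, and so $\mathbb E\|D_N\|\le C\mathcal E$.

In a disagreement between arms $i$ and $j$, the vector $\eta_t$ has independent coordinates $i$ and $j$, each of variance at least $c$. Moreover,
$$(\partial_{ii}+\partial_{jj})\Phi(x)=\frac1\Phi\Big(2-\frac2K-\frac{(\Pi x)_i^2+(\Pi x)_j^2}{\Phi^2}\Big)\ge\frac{1-2/K}{\Phi}.$$
Since $K\ge3$, adding $\eta_t$ raises the conditional mean of $\Phi(D)$ by at least $c/\Phi-C/\Phi^2\ge c'/\Phi$. In agreements it does not lower the mean, by convexity. Summing gives $\mathbb EG\le C\mathcal E$.

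For the second claim, let $W=(X+X')/2$. We bound the expected change of $\Gamma(W)$ in three kinds of rounds.

*Rounds counted by $U$.* The conditional mean change is at most $C(1/B+|\beta_t|+|\beta'_t|)$ in absolute value. By (3) and $\sqrt{\mathbb EU}\le B+\mathbb EU/B$, these rounds contribute at most $C(B+(\kappa+1/B)\mathbb EU)$.

In every other round,
$$W_{t-1}=z\mathbf 1+\tfrac r2e_{j_t}+\tfrac{r'}2e_{j'_t}+v,\qquad r,r'\ge0,\quad r+r'\ge19KB,\quad\|v\|_\infty\le B.$$

*Other agreements.* Suppose that both steps are at most $B$ in size. Before and after the round, $(\Pi W)_k\le-(r+r')/(2K)+4B<-B$ for all $k\ne j_t$. By (Γ2), $\Gamma(W)$ does not change. Larger steps contribute at most $C\mathcal J$ in total.

*Other disagreements.* Some third arm is played by neither run. Therefore $\operatorname{osc}W_{t-1}\ge(r+r')/4-2B$, while $\operatorname{osc}D_{t-1}\le r+r'+4B$. It follows that $\Phi(W_{t-1})\ge c\Phi(D_{t-1})$. By Taylor's theorem and (3), these rounds contribute at most $C(\mathbb EG+\mathcal E)$.

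Finally, $W_s=X_s$ and $|\Gamma(W_N)-\Gamma(X_N)|\le C\|D_N\|$. ∎

For the rest of this subsection, we consider an index rule under Assumption 2 and the one-reward perturbation. Take $B\ge B_0$ to be a large constant. Then every round is orderly, $\mathcal J=0$, and $|\Gamma(X_t)-m_t|\le C$.

Call a tie in round $t$ *tame* if $\|M_{t-1}\|_\infty\le T^{2/3}$. By Azuma's inequality, the expected number of other ties is $o(1)$. A *$w$-narrow win of $l$ over $k$* is a round $t$ in which $l$ is played and $X_{t-1,l}-X_{t-1,k}<w$.

**Lemma 3.** *Let round $t$ be a tame tie and let $0<w\le1$. Conditionally on $\mathcal F_{t-1}$, the following hold, provided that the stated windows end by time $T$.*

*(a) For a constant $H_0$, any prescribed $w$-narrow win occurs in $[t,t+H_0]$ with probability at least $cw$.*

*(b) For some $H=H(w)$ and all large $T$, all $K(K-1)$ kinds of $w$-narrow win occur in $[t,t+H]$ with probability at least $3/4$.*

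*Proof.* (a) Use stacks, and let $x_i(u)$ be the index of arm $i$ after $u$ further pulls. Put $R=20KB$, $r_0=1/(4L^2)$ and $I=[-1/L,-1/(2L)]$. Over a bounded number of pulls the drift is at most $o(1)$. So a noise in $I$ lowers an index by an amount between $r_0$ and $B$.

Choose constant integers $p,q$ with $pr_0\ge R$ and $qr_0>R+pB$. With probability at least $c$, the next $q$ noises of every arm other than $l$ lie in $I$. Condition on these noises.

On the event that the next $p$ noises of $l$ lie in $I$, their sum has density at least $c$ on the middle half of $pI$. Thus, on this event, $x_l(p)$ has density at least $c$ on an interval
$$J\subset[x_l(0)-pB,\;x_l(0)-pr_0],\qquad|J|\ge pr_0\ge B+1 .$$
The sequence $x_k$ starts at or above $\max J$ and falls below $\min J$ within $q$ steps, each of size at most $B$. Hence $(x_k(u),x_k(u)+w)\subset J$ for some $u<q$. With probability at least $cw$, the noises of $l$ lie in $I$ and $x_l(p)$ falls in this interval.

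Every other arm is below $x_l(p)$ after $q$ pulls. So $l$ is played at the value $x_l(p)$ within $Kq$ rounds. At that time $k$ has not been played at the value $x_k(u)$, and the win is $w$-narrow.

(b) After an attempt as in (a), the lead is bounded by a constant. A centered random walk satisfying Assumption 1 falls below any fixed negative value within $H'$ steps, with probability tending to one uniformly as $H'\to\infty$. The drift over $H'$ steps is at most $o(1)$. So the lead returns to zero, which produces a new tie, within a bounded time with probability as close to one as we wish.

The proof of (a) needs only $\|M\|_\infty=O(T^{2/3})$, so it applies again. A large multiple of $1/w$ attempts for each ordered pair suffices. ∎

Let $t$ be a disagreement or the round $s+1$. The *block* after $t$ is the maximal string of consecutive agreements starting at $t+1$ and ending by $N$. It may be empty. Let $\ell_t$ count its joint ties that are tame in both runs. Let $E_{t,w}$ be the event that each run has all $K(K-1)$ kinds of $w$-narrow win within the block.

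**Lemma 4.** *If $t$ is a disagreement, then $\mathbb E[\ell_t\mathbb I_{E_{t,w}}\mid\mathcal F_{t-1}]\le Cw^{2/3}$. Also $\mathbb E\ell_{s+1}\le CT^{1/4}$.*

*Proof.* Let the runs play $i\ne j$ in round $t$, with noises $y=\xi_{t,i}$ and $y'=\xi_{t,j}$. Choose a third arm $k$. During the block both runs read the same entries of the table. We may therefore generate the block from common stacks that are independent of $(\mathcal F_{t-1},y,y')$. Condition on $\mathcal F_{t-1}$ and on these stacks.

The order in which a run plays $i$ and $k$, ignoring the other arms, is obtained by repeatedly choosing the larger of their two indices. It depends only on those two index sequences. (This is the uniformity property of divisor methods; see Balinski and Young, 1982.) In the second run this order involves neither $y$ nor $y'$, so it is now fixed. In the first run it depends on $y$ alone.

Let $J_p$ be the set of $y$ for which the two orders share their first $p$ terms. Each of the $p$ conditions compares a fixed number with an affine function of $y$ of slope at least $1/L$. So the $J_p$ are nested intervals.

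On $E_{t,w}$, there is a $p$ such that $y\in J_p$ and the first $p$ comparisons include $w$-narrow wins in both directions. Moving $y$ by $Lw$ either way reverses one of these comparisons. Hence $|J_p|\le2Lw$. It follows that $y\in J^*$, where $J^*$ is the first of the intervals with length at most $2Lw$. This interval depends on neither $y$ nor $y'$.

Apply the same argument to the pair $(j,k)$, with the runs exchanged. It confines $y'$ to another fixed interval of length at most $2Lw$. Since $y$ and $y'$ are independent with bounded densities,
$$\mathbb P(E_{t,w}\mid\mathcal F_{t-1})\le Cw^2.\tag{9}$$

By Lemma 3(a), a run passes $\ell$ tame ties without a prescribed narrow win with probability at most $Ce^{-cw\ell}$. Thus, for every $w\in(0,1]$,
$$\mathbb P(\ell_t\ge\ell\mid\mathcal F_{t-1})\le Cw^2+Ce^{-cw\ell}.$$
The choice $w=\ell^{-3/4}$ bounds this by $C\ell^{-3/2}$. Combining with (9),
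$$\mathbb E[\ell_t\mathbb I_{E_{t,w}}\mid\mathcal F_{t-1}]\le C\sum_{\ell\ge1}\min(w^2,\ell^{-3/2})\le Cw^{2/3}.$$

In round $s+1$, both runs play the same arm, with independent noises $y$ and $y'$. After conditioning on $y'$, the first interval argument gives $\mathbb P(E_{s+1,w})\le Cw$. Hence $\mathbb P(\ell_{s+1}\ge\ell)\le C\ell^{-3/4}$. Summing over $\ell\le T$ finishes the proof. ∎

We can now prove the main result.

**Theorem 1.** *Let $K\ge3$ and let Assumption 2 hold. Run an index rule from a regular state with stiffness $\kappa$, and apply the one-reward perturbation. For all large $T$,*
$$\mathbb EA_T\ge cT\qquad\text{and}\qquad\mathbb P\big(\|n_T-n'_T\|\ge c\sqrt T/\kappa\big)\ge c .$$

Both orders are the largest possible, the second by Proposition 2. By Proposition 1, the conclusions also hold without conditioning for the four rules of Section 3.

*Proof.* Take $N=s+\lfloor(T-s)/3\rfloor$.

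*Step 1: the level falls.* Some arm receives at least $q=\lfloor(N-s)/K\rfloor$ pulls in $(s,N]$. Using stacks from time $s$, (5) gives $m_N\le\max_ix_i(q)+B$. By regularity,
$$x_i(q)\le m_s+C\sqrt T-\kappa q/L+a(n_{s,i}+q)\Sigma_i,$$
where $\Sigma_i$ is the sum of the first $q$ noises in stack $i$. By the Berry–Esseen theorem, all the $\Sigma_i$ are below $-L(C+1)\sqrt T$ with probability at least $c$. Since the level never rises, $\mathbb E[m_s-m_N]\ge c\kappa T$.

*Step 2: counting joint ties.* Fix $w$ and let $H=H(w)$. Call a tame joint tie at $u\in[s+2,N-H]$ *complete* if both runs have all kinds of $w$-narrow win in $[u,u+H]$. By Lemma 3(b), this has conditional probability at least $1/2$. So $\mathbb EU$ is at most twice the expected number of complete ties, plus $H+2$.

If the window of a complete tie contains a disagreement $t$, then $\Phi(D_{t-1})\le CH$. There are at most $CH^2G$ such ties. Every other complete tie lies in a block for which $E_{t,w}$ holds.

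The block after a disagreement $t$ is nonempty only if one of the runs changes arm. By (5), this requires $\operatorname{osc}X_{t-1}\le2B$ or $\operatorname{osc}X'_{t-1}\le2B$. This condition is $\mathcal F_{t-1}$-measurable. By (8), it holds in at most $C\kappa T$ rounds in expectation. Lemma 4 now gives
$$\mathbb EU\le C_w(1+\mathbb EG)+Cw^{2/3}\kappa T+CT^{1/4}.$$

*Step 3: disagreements.* Steps 1 and 2 and Lemma 2 yield
$$c\kappa T\le C_w\big(1+\sqrt{\mathbb EA_N}+\kappa\,\mathbb EA_N\big)+Cw^{2/3}\kappa T+CT^{1/4}.$$
Choose $w$ to be a small constant. Since $\kappa T\ge\sqrt T$, we obtain $\mathbb EA_N\ge cT$.

*Step 4: the final allocation.* If the second claim fails, there is a sequence of instances along which $\kappa\|n_T-n'_T\|/\sqrt T\to0$ in probability. Passing to a subsequence, $\kappa\sqrt T$ either tends to infinity or stays bounded.

Suppose that $\kappa\sqrt T\to\infty$. The martingale $\Pi\bar a(M_t-M'_t)$ has conditional variance at least $c$ in each disagreement. At time $T$ its second moment is therefore at least $cT$, while its fourth moment is at most $CT^2$. The Paley–Zygmund inequality and (6) give a contradiction.

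Suppose that $\kappa\sqrt T$ is bounded, and let the constants depend on the bound. By Step 3, (8) and Doob's inequality, there is a $\delta>0$ such that, with probability at least $c$, some disagreement $t\le N$ satisfies
$$h_{t-1},h'_{t-1}\ge\delta\sqrt T,\qquad\|M_{t-1}\|,\|M'_{t-1}\|\le C\sqrt T .$$
Take the first such $t$, with arms $i\ne j$. By regularity, for a large constant $C'$, the first run plays $i$ in all remaining rounds provided that
$$\sum_{u=t}^{t+p-1}\xi_{u,i}>-\frac{\delta\sqrt T}{C'}+\frac{C'p}{\sqrt T}\qquad\text{for all }p\le T-t+1 .$$
By Donsker's theorem, this event has probability at least $c$. The corresponding event for column $j$ is independent of it and keeps the second run on $j$. On both events,
$$n_{T,i}-n'_{T,i}\ge(T-N)-(N-s)\ge(T-s)/3,$$
which is again a contradiction. ∎

### 4.2 Analysis for Two Arms

With two arms, much larger perturbations have a negligible effect. The proof adapts the local-time method for pathwise uniqueness (Le Gall, 1983; Prokaj, 2013) to coefficients that depend on the counts.

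**Theorem 2.** *Let $K=2$. Run an index rule from a regular state, and apply a perturbation of size $\epsilon\to0$. Suppose that Assumption 2 holds or that $\kappa\to0$. Then*
$$\mathbb EA_T=o(T)\qquad\text{and}\qquad\|n_T-n'_T\|=o_P(\sqrt T/\kappa).$$

*Proof.* We may pass to subsequences. The second claim follows from the first, directly if $\kappa\sqrt T$ is bounded and by (6) if $\kappa\sqrt T\to\infty$.

*Step 1: comparing the runs.* Let $Z_t=X_{t,1}-X_{t,2}$, whose sign determines $j_{t+1}$. We rescale the second run so that its noise coefficients match those of the first:
$$\omega_{t,i}=\frac{a(n_{t,i}+1)}{a(n'_{t,i}+1)},\qquad\tilde Z_t=\omega_{t,j'_{t+1}}Z'_t,\qquad D_t=Z_t-\tilde Z_t .$$
Write
$$D_t-D_{t-1}=\pm(\eta_t-d_t)+\rho_t,\tag{10}$$
with the plus sign when $j_t=1$. In an agreement on $j$, we set $\eta_t=a(n_{t,j})(\xi_{t,j}-\xi'_{t,j})$ and $d_t=0$. In a disagreement with arms $j,j'$, we set
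$$\eta_t=a(n_{t-1,j}+1)\xi_{t,j}+a(n_{t-1,j'}+1)\xi'_{t,j'},\qquad d_t=(\Delta g_j(n_{t-1,j}))_-+(\Delta g_{j'}(n'_{t-1,j'}))_- ,$$
where $x_-=\max(-x,0)$. In a disagreement, the sign in (10) is that of $D_{t-1}$, and $|Z_{t-1}|\le|D_{t-1}|$.

Let $\sigma\in(0,1)$, and let $\tau\le T$ be a stopping time up to which the counts differ by at most $\sigma T$. Put $\theta=t\wedge\tau$ and $\Xi=M^*+\max_u|Z'_u|$. By Proposition 2, $\mathbb E\Xi\le C\sqrt T$. We claim that
$$\mathbb E\sum_{u\le\theta}|\rho_u|\le\mathcal R(t):=C\Big(\sigma\kappa T+\frac{\mathbb E[A_\theta\Xi]}T+\frac1T\,\mathbb E\sum_{u<\theta}\|M_u-M'_u\|\Big).\tag{11}$$

The terms of $\rho_u$ that come from the drifts satisfy (11), by (2), (4) and $|\omega_{u,i}-1|\le C\sigma$. The change in the rescaling factor contributes at most
$$C\sigma|Z'_u|\,\mathbb I_{[j'_{u+1}\ne j'_u]}+\|\omega_u-\omega_{u-1}\|\,\Xi .$$
For the first term, sum the identity $2|Z'_u|\mathbb I_{[j'_{u+1}\ne j'_u]}=|Z'_u|-|Z'_{u-1}|-\chi'_u$. The sum has expectation at most $C\kappa T$. For the second, (4) gives $\sum_{u\le\theta}\|\omega_u-\omega_{u-1}\|\le C(\sigma+A_\theta/T)$. This proves (11).

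*Step 2: a local-time bound.* For $x\in[0,1]$, the process $xZ+(1-x)\tilde Z$ satisfies Lemma 1, with expected total remainder at most $C\kappa T$. Its conditional variance is bounded below because the two noises are independent or nonnegatively correlated.

Fix $r\ge1$. In a disagreement, the segment from $Z$ to $\tilde Z$ contains zero. So the set of $x$ with $|xZ+(1-x)\tilde Z|\le r$ has measure at least $r/(r+|D|)$. Integrating Lemma 1 over $x$ gives
$$\mathbb E\sum_{u\le\tau:\,j_u\ne j'_u}\frac1{r+|D_{u-1}|}\le C\kappa T .$$

For $\Lambda\ge1$, let $\phi$ be the even function with $\phi(0)=\phi'(0)=0$ and
$$\phi''(x)=\frac{\mathbb I_{[r+|x|\le re^\Lambda]}}{\Lambda(r+|x|)}.$$
Then $|\phi'|\le1$, with equality for $|x|\ge re^\Lambda$, and $|x|\le\phi(x)+re^\Lambda$. Applying Taylor's theorem to (10) gives
$$\mathbb E|D_\theta|+\mathbb E\sum_{u\le\theta}d_u\mathbb I_{[|D_{u-1}|>re^\Lambda]}\le re^\Lambda+\frac{C(\kappa T+\epsilon T/r)}\Lambda+\mathcal R(t).\tag{12}$$
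When $\kappa\to0$, take $r=(\epsilon+\kappa)^{1/2}/\kappa$ and $e^\Lambda=(\epsilon+\kappa)^{-1/4}$. Then $re^\Lambda=o(1/\kappa)$, and the right side of (12) is $o(\kappa T)+\mathcal R(t)$.

It remains to treat three cases.

*Case 1: $\kappa\sqrt T$ is bounded.* Let the constants depend on the bound. Fix $\sigma$, and stop when $A$ reaches $\lfloor\sigma T\rfloor$ or at time $T$. Put
$$q(t)=\mathbb E\sqrt{A_{t\wedge\tau}/(\sigma T)},\qquad v(t)=\sqrt\sigma+\frac1T\sum_{s\le u<t}q(u).$$
We use two inequalities for a martingale $Q$ starting at zero (Burkholder, 1973). They are $\mathbb E|Q|\le C\mathbb E\langle Q\rangle^{1/2}$ and $x\,\mathbb P([Q]^{1/2}\ge x)\le C\mathbb E|Q|$. Here $\langle Q\rangle$ and $[Q]$ are the predictable and ordinary quadratic variations.

The first inequality, applied to $M-M'$, gives $\mathcal R(t)\le C\sqrt{\sigma T}\,v(t)$ for large $T$. Now let $Q$ be the sum of the terms $\pm\eta_u$ over disagreements. By (10)–(12), $\mathbb E|Q_\theta|\le C\sqrt{\sigma T}\,v(t)$.

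Chebyshev's inequality gives $\mathbb P(A_\theta\ge k,\ [Q]_\theta<ck)\le C/k$. With the second inequality, this yields $\mathbb P(A_\theta\ge x^2\sigma T)\le Cv(t)/x$. Integrating over $x\in(0,1]$,
$$q(t)\le Cv(t)\,l(t),\qquad l(t):=\log(e+1/v(t)).$$
Thus $v(t+1)\le v(t)(1+Cl(t)/T)$, and so $l(t+1)\ge(1-C/T)\,l(t)$. Hence $l(T)\ge c\log(1/\sigma)$. Therefore $\limsup_Tq(T)\to0$ as $\sigma\to0$, and $\mathbb EA_T=o(T)$.

In the other two cases, $\kappa\sqrt T\to\infty$. By Proposition 2, we can choose $\sigma\to0$ and $\tau$ with $\mathbb P(\tau<T)\to0$. Then $\mathcal R(T)=o(\kappa T)$, and $d_u\ge\kappa/L$ in every disagreement.

*Case 2: $\kappa\sqrt T\to\infty$ and $\kappa\to0$.* By (12), the expected number of disagreements with $|D|>re^\Lambda$ is $o(T)$. By (8), the expected number of the others is at most $Cre^\Lambda\kappa T=o(T)$.

*Case 3: $\kappa$ is bounded below.* Here Assumption 2 holds, and the constants may depend on the lower bound. Take $r=1$ and fix $R=e^\Lambda$. Call a disagreement $t$ a *start* if $|D_{t-1}|\le R$. By (12), the other disagreements number at most $CT/\Lambda+o(T)$ in expectation. It suffices to show that the expected number $\mathcal S$ of starts is $o(T)$ for each $R$.

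Given a start $t$, let $t=t_1<t_2<\cdots$ be the successive disagreements. Let $\zeta_{k,i}$ be the noise observed on arm $i$ in round $t_k$, or a fresh variable if $t_k$ does not exist. Define
$$V_k=-\sum_{i=1}^2\big(a(n_{t-1,i}+1)\zeta_{k,i}+\Delta g_i(n_{t-1,i})\big),\qquad z_0=|D_{t-1}|,\qquad z_k=|z_{k-1}-V_k| .$$
Given $\mathcal F_{t-1}$, the $V_k$ are i.i.d. Their density is at least $c$ on an interval $[v_0,v_0+r_1]$ with $c\le v_0,r_1\le C$.

If $z$ is above this interval, one step lowers it by at least $v_0$ with probability at least $c$. If $z$ is below it, two steps raise it by an amount in $[r_1/3,r_1]$ with probability at least $c$. From inside the interval, one step gives $z\le x$ with probability at least $cx$. So for some $p=p(R)$ and all $x\le1$,
$$\mathbb P\Big(\min_{1\le k\le p}z_k\le x\,\Big|\,\mathcal F_{t-1}\Big)\ge c_Rx .\tag{13}$$

Fix $H$ and $x$. Call the start *short* if $t_{k+1}-t_k\le H$ for all $k\le p$. Call a short start *inaccurate* if $\big||D_u|-z_k\big|>x$ for some $k\le p$ and $t_k\le u<t_{k+1}$.

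By (10), this discrepancy has three sources: the $\rho_u$, the $\eta_u$ in agreements, and the freezing of the coefficients in $V_k$. Summed over rounds up to $\tau$, each has expected absolute size $o(T)$. This follows from (11), from $\epsilon\to0$, and from (4), respectively. Each round affects boundedly many short starts. So the expected number of inaccurate starts is $o(T)$.

For an accurate short start, $z_k\le x$ forces $|Z_u|\le2x$ at $u=t_{k+1}-1\in[t_k,t_k+H)$. For each fixed offset $u-t_k$, these two inequalities hold together with probability at most $Cx^2$. Indeed, the first constrains the second run's noise in round $t_k$, and the second constrains the first run's noise in round $u$.

Take $x$ to be a small multiple of $1/H$, depending on $R$. By (13), a start is inaccurate or not short with conditional probability at least $c_Rx-CpHx^2\ge c'_R/H$. Each block of agreements serves at most $p$ starts. Hence the expected number of blocks of length at least $H$ is at least $c''_R\mathcal S/H-o(T)$.

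The blocks have total length at most $T$. Summing over $H\le H_1$ gives $T\ge c''_R\mathcal S\log H_1-o(T)$. Since $H_1$ is arbitrary, $\mathcal S=o(T)$. ∎

### 4.3 Analysis for Optimal Policies

One might hope to avoid Theorem 1 by leaving the class of index rules. We show that, in a Bayesian model, noise stability has a cost of leading order.

Let the means be independent $N(0,1/T)$ variables, measured from a common baseline, and let the noise be $N(0,1)$. The supply ends at an independent geometric time with mean $T$. For a fixed fairness weight $\lambda\ge0$, the objective is $\sum_i(\mu_in_i+\lambda\sqrt T\log(T+n_i))$. With $\gamma=1-1/T$, its expected gain is the *welfare*
$$\mathrm{Wel}=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big(\mu_{j_t}+\varphi(n_{t-1,j_t})\big),\qquad\varphi(n)=\lambda\sqrt T\log\Big(1+\frac1{T+n}\Big).$$
Welfare is on the scale $\sqrt T$. The case $\lambda=0$ is the classical discounted bandit. Constants in this subsection depend only on $K$ and $\lambda$, unless indicated otherwise.

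The optimal policy follows the Gittins index (Gittins, 1979). Multiplied by $T$, this index is $X=TS/(T+n)+T\nu(n)$, where
$$\nu(n)=\sup_{\tau\ge1}\operatorname{avg}_\tau\Big(\varphi(n+u)+\sum_{v=1}^u\varsigma(n+v)\zeta_v\Big),\qquad\operatorname{avg}_\tau(Q_u)=\frac{\mathbb E\sum_{0\le u<\tau}\gamma^uQ_u}{\mathbb E\sum_{0\le u<\tau}\gamma^u}.$$
Here the $\zeta_v$ are independent standard normals, $\tau$ ranges over their stopping times, and $\varsigma(n)=((T+n-1)(T+n))^{-1/2}$.

**Proposition 3.** *Given $\mu$, the state at $s=0$ is regular with stiffness $T^{-1/2}$. The constant $L$ depends only on $\lambda$ and on a bound for $\sqrt T\|\mu\|_\infty$.*

*Proof.* Let $Q$ be a martingale with $Q_0=0$ and step variances at most $\sigma^2$. Telescoping $\gamma^uQ_u^2$ gives
$$0\le\mathbb E\sum_{u<\tau}\gamma^u(\sigma^2-Q_u^2/T).$$
Hence $|\operatorname{avg}_\tau(Q_u)|\le\sigma\sqrt T$.

The $k$-th differences of $\varsigma$ and $\varphi$ are $O(T^{-1-k})$ and $O(T^{-1/2-k})$. So for each $\tau$, the expression defining $\nu$ has $k$-th difference $O(T^{-1/2-k})$ in $n$. Taking the supremum gives $|\Delta\nu|\le CT^{-3/2}$ and $\Delta^2\nu\ge-CT^{-5/2}$. These two bounds show that $\Delta\nu$ has total variation at most $CT^{-3/2}$ on $[0,T]$. The remaining conditions follow from $a(n)=T/(T+n)$. ∎

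We track the vector $X_t$ of Gittins indices under an arbitrary policy. The next lemma is a stability version of the argument of Weber (1992).

**Lemma 5.** *Suppose that a policy has welfare within $o(\sqrt T)$ of the optimum. Fix $\alpha>0$ and let $B=\alpha\sqrt T$. Then the expected number of rounds $t\le T$ that are not orderly is $o(T)$.*

*Proof.* Let $\underline x_i(p)$ be the smallest index of arm $i$ at counts $0,\dots,p$. Put $z_{t,i}=\underline x_i(n_{t,i})$ and $F(n)=\sum_i\sum_{p<n_i}\underline x_i(p)$.

Consider playing arm $i$ alone from its state at time $t$, with the option to stop, with payoffs multiplied by $T$ and a charge of $z_{t,i}$ per pull. Let $v_{t,i}\ge0$ be the optimal value. By the definition of the index, this value is zero exactly when the charge is at least the index. Continuing is optimal when the charge is at most the index.

The conditional mean of $\gamma v_{t+1,i}-v_{t,i}$ is therefore the charge minus the expected payoff if $i$ is played. It is $-v_{t,i}/T$ otherwise. Multiply by $\gamma^t$ and sum, using $v_{0,i}=0$. We obtain
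$$T^2\,\mathrm{Wel}=\mathbb E\sum_{t\ge0}\gamma^t\Big(F(n_{t+1})-\sum_{i\ne j_{t+1}}v_{t,i}\Big).$$
The Gittins rule never leaves an arm whose index exceeds its charge, so its $v$ terms vanish. It also collects the charges in nonincreasing order. It thus attains $F_t^*=\max\{F(n):\sum_in_i=t\}$ for every $t$. Our policy therefore satisfies
$$\mathbb E\sum_{t<T}\Big(F_t^*-F(n_t)+\sum_{i\ne j_{t+1}}v_{t,i}\Big)=o(T^{5/2}).\tag{14}$$

Each index sequence is a Gaussian walk with step variance at most one and drift $O(T^{-1/2})$. If round $t+1$ is not orderly, one of the following holds.

(i) Some unplayed arm has $X_{t,i}>z_{t,i}+B/2$. Use the optimal stopping rule for the higher charge $z_{t,i}+B/4$. It lasts at least $c_\alpha T$ pulls with probability at least $1/2$. At the true charge it earns $B/4$ more per pull, so $v_{t,i}\ge c_\alpha T^{3/2}$.

(ii) We have $z_{t,i}>z_{t,k}+B/2$ for some $i,k$. Given $\delta>0$, choose $q=\lfloor c_{\alpha,\delta}T\rfloor$ so that, with probability at least $1-\delta$, no index moves by more than $B/8$ within $q$ consecutive pulls among its first $2T$. All arms start at the same index, so on this event $n_{t,k}>q$. Moving $q$ pulls from $k$ to $i$ then shows that $F_t^*-F(n_t)\ge qB/4$.

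By (14), the expected number of such rounds is at most $\delta T+o(T)$. Since $\delta$ is arbitrary, the lemma follows. ∎

We now perturb the table by
$$\xi'=(1-\epsilon)\xi+\sqrt{1-(1-\epsilon)^2}\,\tilde\xi,$$
where $\tilde\xi$ is an independent copy of $\xi$. This perturbation has size $2K\epsilon$. The two runs share the means and any internal randomness of the policy.

**Theorem 3.** *(a) Let $K\ge3$. There are $c,\epsilon_0>0$ such that every sequence of policies with welfare within $o(\sqrt T)$ of the optimum satisfies*
$$\liminf_{T\to\infty}\mathbb P\Big(\max_{t\le T}\|n_t-n'_t\|\ge cT\Big)\ge c\qquad\text{for every fixed }\epsilon\in(0,\epsilon_0].$$
*(b) Let $K=2$. The optimal policy satisfies $\mathbb EA_T=o(T)$ whenever $\epsilon\to0$.*

Since $c$ does not depend on $\epsilon$, the conclusion of (a) also holds when $\epsilon\to0$ slowly enough.

*Proof.* Part (b) follows from Proposition 3 and Theorem 2, because $\sqrt T\mu$ is tight.

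For (a), condition on $\|\mu\|_\infty\le T^{-1/2}$, an event of constant probability. We apply Lemmas 1 and 2 given $\mu$ and the internal randomness, and then average. Let $B=\alpha\sqrt T$ with $\alpha$ small.

*Step 1: the level falls.* The martingale part of $\Pi X_N$ has second moment at least $cN$ and fourth moment at most $CN^2$. Its expected norm is therefore at least $c\sqrt N$. By (2) and (Γ1),
$$\mathbb E[\Gamma(X_0)-\Gamma(X_N)]\ge c\sqrt N-CN/\sqrt T-B .$$
Take $N\le T/2$ to be a small constant multiple of $T$. The right side is then at least $c\sqrt T-B$.

*Step 2: ties at a fixed time.* Let $p_t$ be the probability that round $t+1$ is a tie, given $\mu$ and the internal randomness. We claim that $p_t\le C\alpha^c$ for $t\ge k:=\lfloor\alpha T\rfloor$.

Each martingale increment $\eta$ of $\Pi X$ is conditionally Gaussian along a line, with variance in $[1/6,1]$. A Gaussian integral gives, for all $x$ and $y>0$,
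$$\mathbb Ee^{-\|x+\eta\|^2/(2y)}\le\Big(1+\frac1{6y}\Big)^{-1/2}e^{-\|x\|^2/(2(y+1))}.$$
Let $V$ be $\Pi X_{t-k}$ plus the next $k$ martingale increments. Iterating this inequality from $y=4\alpha^{3/2}T$ gives
$$\mathbb P\big(\|V\|\le2\alpha^{3/4}\sqrt T\big)\le C(y/k)^c\le C\alpha^{c'}.$$
The drift over these $k$ rounds has expected size at most $C\alpha\sqrt T$. It exceeds $\alpha^{3/4}\sqrt T$ with probability at most $C\alpha^{1/4}$. A tie requires $\|\Pi X_t\|\le C\alpha\sqrt T$, so the claim follows.

*Step 3: joint ties.* Gaussian hypercontractivity (Nelson, 1973) gives
$$\mathbb P(\xi\in E,\ \xi'\in E)\le\mathbb P(\xi\in E)^{2/(2-\epsilon)}$$
for every measurable set $E$. So round $t+1$ is a joint tie with probability at most $p_t^{1+\epsilon/2}$. By (8), $\sum_{t<T}p_t\le C\alpha T$ and $\sum_{t<k}p_t\le C\alpha^{3/2}T$. With Step 2 and Lemma 5, we get
$$\mathbb EU\le C\alpha^{1+c\epsilon}T+o(T).$$

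Also $\mathcal J\le CT/B^2=O(1)$. Lemma 2 and Step 1 now give
$$c\le C\Big(\sqrt{\mathbb EA_N/T}+\sqrt\epsilon+\alpha+\alpha^{c\epsilon}\Big)+o(1).$$
Let $T\to\infty$ and then $\alpha\to0$. For $\epsilon\le\epsilon_0$, we obtain $\liminf\mathbb EA_N/T\ge c_1$, where $c_1>0$ does not depend on $\epsilon$.

*Step 4: the allocations.* By (8), we can choose $\delta>0$ so that, in expectation, at most $c_1T/2$ rounds have oscillation at most $\delta\sqrt T$ in either run. Apply Lemma 5 with $B=\delta\sqrt T/16$. With probability at least $c_1/3$, some round $t\le N$ is a disagreement that is orderly in both runs and has both oscillations above $\delta\sqrt T$. Each of the two played arms then exceeds all other indices in its own run by at least $12B$.

By the fourth moment maximal inequality and (2), there is a constant $\delta'\in(0,1/2)$ with the following property. With probability at least $1-c_1/12$, no index in either run moves by more than $4B$ within $\delta'T$ consecutive rounds up to time $T$.

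On both events, the two arms keep margins of at least $4B$ for $\delta'T$ rounds. An arm with a margin above $2B$ is played in every orderly round. So one coordinate of $n-n'$ changes by $\delta'T-o_P(T)$ during this period, which proves (a). ∎

## 5 Discussion: Continuous-time Models

We return to the question of Wang and Rudin. The natural driving process for a continuous-time model is
$$\mathcal W_T(x)=T^{-1/2}\sum_{s<t\le xT}(\xi_{t,1},\dots,\xi_{t,K}),\qquad0\le x\le1 .$$
Its subsequential limits are Wiener processes. One might hope to rescue a Wiener description by adding coordinates, such as normalized sums of other functions of the rewards. Theorem 1 rules this out.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal W_T$ be any function of the table with values in a Polish space. Suppose that the one-reward perturbation changes it by $o_P(1)$. Then there are no deterministic vectors $\bar n_T$ and no measurable map $F$ such that, along some subsequence,*
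$$\Big(\mathcal W_T,\ \frac\kappa{\sqrt T}(n_T-\bar n_T)\Big)\Rightarrow(\mathcal W,F(\mathcal W)).$$

*Proof.* Suppose that such $\bar n_T$ and $F$ exist. The corresponding pair for the second run has the same law, so the two pairs are jointly tight. In any joint limit their first components coincide. Their second components then coincide as well, contradicting Theorem 1. ∎

Some limits of these results should be stated.

- They concern rewards indexed by calendar time. If the $p$-th pull of an arm returns the same reward whenever it is made, the two runs are coupled differently, and the theorems do not apply.
- Corollary 1 does not exclude a diffusion limit for the *law* of the allocation. It excludes recovering the allocation from the limiting noise.
- Theorem 1 needs a density, so Bernoulli rewards are not covered.
- Theorem 3 perturbs every reward slightly. We do not claim that every near-optimal policy is sensitive to a single reward.
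- The number of arms is fixed, and the constants depend on it.

## 6 Conclusion

We studied how an allocation learned from bandit feedback depends on the individual rewards. With two arms, regular index rules are stable under all perturbations of vanishing size. With three or more arms, one continuous reward has an effect of the same order as the whole remaining table, and the Wiener limit of the rewards does not determine the allocation's fluctuations. In the Gaussian Bayesian model, asymptotic optimality and noise stability are compatible exactly when there are two arms.

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*.

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47.

Balinski, M. L. and Young, H. P. (1982). *Fair Representation*. Yale University Press.

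Barlow, M. T., Émery, M., Knight, F. B., Song, S., and Yor, M. (1998). Autour d'un théorème de Tsirelson sur des filtrations browniennes et non browniennes. In *Séminaire de Probabilités XXXII*.

Bayraktar, E., Zhang, J., and Zhang, X. (2022). Walsh diffusions as time changed multi-parameter processes. arXiv:2204.07101.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1.

Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

Fan, L. and Glynn, P. W. (2021). Diffusion approximations for Thompson sampling. arXiv preprint.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41.

Hajri, H. and Raimond, O. (2016). Stochastic flows and an interface SDE on metric graphs. *Stochastic Processes and their Applications*, 126. arXiv:1310.3576.

Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

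Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 70.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Le Gall, J.-F. (1983). Applications du temps local aux équations différentielles stochastiques unidimensionnelles. In *Séminaire de Probabilités XVII*.

Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Annals of Probability*, 15.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.

Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

Prokaj, V. (2013). The solution of the perturbed Tanaka-equation is pathwise unique. *Annals of Probability*, 41.

Schramm, O. and Tsirelson, B. (1999). Trees, not cubes: hypercontractivity, cosiness, and noise stability. *Electronic Communications in Probability*, 4.

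Tsirelson, B. (1997). Triple points: from non-Brownian filtrations to harmonic measures. *Geometric and Functional Analysis*, 7.

Wang, K., Ye, Y., and Zhong, H. (2026). Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.

Wang, T. and Rudin, C. Bandit learning for proportionally fair allocations, simply solved.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2.
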